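\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\newcommand{\m}{\mathbf m}
\newcommand{\gr}[1]{\llbracket #1\rrbracket}
\newcommand{\from}[1]{\llbracket #1,\infty\llbracket}
\newcommand{\after}[1]{\rrbracket #1,\infty\llbracket}

\begin{document}

\title{On the Limits of Optimal Stopping Problems and Cascades of Meyer-$\sigma$-fields}
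\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all limits of optimal stopping problems for c\`adl\`ag processes which converge in law in Skorokhod's $J_1$-topology. The filtrations are arbitrary, rewards are bounded and continuous, and any finite number of exercise rights is allowed. The limits are exactly the stopping problems for \emph{cascades}: increasing families of Meyer-$\sigma$-fields which are run through within one instant, until a jump cuts them short. We also determine the limits which arise when the process is fixed and a foresight on it tends to zero. Every Meyer-$\sigma$-field arises in this way, but Meyer-$\sigma$-fields account for all such limits if and only if the process has no totally inaccessible jumps. For problems with revocable positions in the jumps, by contrast, a single Meyer-$\sigma$-field suffices.
\end{abstract}

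\begin{description}
\item[Mathematical Subject Classification (2020):] 60G40, 60G07, 60F17
\item[Keywords:] Optimal stopping, Meyer-$\sigma$-fields, divided stopping times, convergence of filtrations, jump signals
\end{description}

\tableofcontents

\section{Introduction}

A Meyer-$\sigma$-field can describe a controller who learns something about a shock at the instant before it hits. These $\sigma$-fields go back to Lenglart \cite{EL80}, and El Karoui \cite{EK81} based her general theory of optimal stopping on them. Bank and Besslich \cite{BB18,BB20} extended both theories and proposed them as a model for jump signals; see \cite{BK22,ADK26} for portfolio problems with such signals. In this literature the instantaneous signal is postulated. An actual warning comes a short but positive time ahead and is described by an ordinary filtration. So one would like to know which information structures remain when this time tends to zero, and whether they are the Meyer-$\sigma$-fields.

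This is a special case of an older question: if c\`adl\`ag processes converge in law, what becomes of their optimal stopping problems? The known results give conditions for the limit to be a classical problem again. Aldous \cite{Ald81} assumes extended weak convergence to a quasi-left-continuous limit. Lamberton and Pag\`es \cite{LP90} and Coquet and Toldo \cite{CT07} assume Aldous's tightness criterion together with conditions on the filtrations. Bartl et al.\ \cite{BBPSZ25} identify the completion of the space of processes for an adapted Wasserstein distance. They prove that optimal stopping is continuous at limits with continuous paths and point out that this fails with jumps. The difficulty is that stopping times can approach a jump from the left, and the limit filtration keeps no record of this possibility. To our knowledge, the limits which then occur have not been identified.

Our main result, Theorem \ref{main}, identifies them for bounded continuous rewards with finitely many exercise rights, without any assumption on the filtrations. Along a subsequence of any $J_1$-tight sequence, all values converge to those of a \emph{cascade} of Meyer-$\sigma$-fields. Conversely, every cascade is such a limit. In a cascade the controller receives a succession of signals within one instant. After each of them she may stop, or wait for the next one at the risk that the shock comes first. The same limits have a short axiomatic description, in which the stability of a $\sigma$-field under complements is weakened to the requirement that ties between stopping times can be broken.

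We then return to a fixed process observed with vanishing foresight, and again determine all limits (Theorem \ref{foresight}). Every Meyer-$\sigma$-field is among them, which justifies the model of \cite{BB20}. However, Meyer-$\sigma$-fields account for all limits if and only if the process has no totally inaccessible jumps (Theorem \ref{dichotomy}; necessity is proved with two exercise rights). They thus fall short for Poissonian shocks, the case for which they were proposed. With one exercise right, the failure is visible for a single shock which is noticed earlier when it is larger (Proposition \ref{lead}). It is due to the irreversibility of stopping: for revocable positions in the jumps, one Meyer-$\sigma$-field describes the limit (Corollary \ref{revocable}).

Some ingredients have precedents. Lattices of stopping times are the chronologies of \cite{EK81,DL82}. Our tie-breaking axiom is the reduction property of descriptive set theory, and deriving it from ranks is a standard argument there \cite{Kec95}. Limit filtrations on Loeb spaces were used by Hoover and Keisler \cite{HK84}. Resolving one instant into many occurs in the time changes of Kurtz \cite{Kur91} and in the vertically extended time which Rapsch \cite{Rap25} introduces for games. Wunderlich \cite{Wun25} studies the related effect of integrands which move just before the integrator on limits of It\^o integrals.

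Section \ref{sec:casc} introduces cascades and characterizes their stopping times. Section \ref{sec:lim} proves the limit theorem. Section \ref{sec:fore} treats vanishing foresight and the question when one Meyer-$\sigma$-field is enough.

\section{Cascades of Meyer-$\sigma$-fields}\label{sec:casc}

We work on a space $(\Omega,\mathbb F,\F,\PP)$ with the usual conditions and $\F_{0-}=\F_0$. The predictable and optional $\sigma$-fields are $\cP$ and $\mathcal O$. Random sets are subsets of $\Omega\times[0,\infty)$ and are identified up to evanescence. For a stopping time $S$ and an event $A$, the time $S_A$ equals $S$ on $A$ and $\infty$ elsewhere. For a random set $C$, we write $S|C$ for the time with graph $\gr S\cap C$. Standard facts on predictable and totally inaccessible times are taken from \cite{DM78}, Chapter IV.

\subsection{Definitions and characterization result}

\begin{Def}[Compare \cite{EL80}, Theorem 5, p.509]
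A \emph{Meyer-$\sigma$-field} of $\F$ is a $\sigma$-field $\Lambda$ with $\cP\subset\Lambda\subset\mathcal O$ which is generated by c\`adl\`ag processes. The set $\cS^\Lambda$ of \emph{$\Lambda$-stopping times} consists of all $S$ with $\from S\,\in\Lambda$.
\end{Def}

\begin{Def}
Let $Q$ be a countable totally ordered set with least element $0$. A \emph{cascade} $(\Lambda_u,D_u)_{u\in Q}$ consists of increasing Meyer-$\sigma$-fields $\Lambda_u$ and decreasing sets $D_u\in\Lambda_u$ with $D_0=\Omega\times[0,\infty)$. Its \emph{depth} is the cardinality of $Q$. Its \emph{stopping times} are the finite minima $S_1\wedge\dots\wedge S_k$ with $S_i\in\cS^{\Lambda_{u_i}}$ and $\gr{S_i}\subset D_{u_i}$ for some $u_i\in Q$.
\end{Def}

Here $\Lambda_u$ is the information at stage $u$ of an instant, and $D_u$ is the set of instants at which this stage is reached before the shock. A cascade of depth one is a Meyer-$\sigma$-field.

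\begin{Def}
A set $\cS$ of stopping times is a \emph{warning system} if:
\begin{enumerate}[(W1)]
\item It contains the predictable times, and $S|C\in\cS$ for $S\in\cS$ and $C\in\cP$.
\item It is stable under $\wedge$ and $\vee$.
\item Ties can be broken: for $S,T\in\cS$, the event $\{S=T<\infty\}$ is the disjoint union of events $A,B$ with $S_{A^c},T_{B^c}\in\cS$.
\end{enumerate}
It is \emph{closed} if, for any sequence in $\cS$, it contains the supremum, and also the infimum if this is almost surely attained. It is \emph{punctual} if $R_{\{R\ne S\}}\in\cS$ for all $S\in\cS$ and all predictable times $R$.
\end{Def}

In a punctual system, the absence of a warning at a predictable time is itself a warning.

\begin{Thm}\label{structure}
\begin{enumerate}[(i)]
\item The stopping times of a cascade form a warning system.
\item If $\cS$ is a closed warning system and $\cS_0\subset\cS$ is countable, there is a cascade whose set of stopping times lies between $\cS_0$ and $\cS$.
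\item We have $\cS=\cS^\Lambda$ for a Meyer-$\sigma$-field $\Lambda$ if and only if $\cS$ is a closed warning system with $S_{\{S\ne T\}}\in\cS$ for all $S,T\in\cS$.
\end{enumerate}
\end{Thm}

\subsection{Sorting the warnings}

Fix a warning system $\cS$ and let $\K$ be the family of finite unions of graphs of times in $\cS$. Since $\gr S\cap\gr T=\gr{S\vee T}\cap\gr{0,S\wedge T}$, this family is stable under finite unions and intersections, and under intersection with predictable sets. By (W2), a member of $\K$ which is contained in one graph is the graph of a time in $\cS$.

Any $B,H\in\K$ can be \emph{reduced}: there are disjoint $B'\subset B$ and $H'\subset H$ in $\K$ with $B'\cup H'=B\cup H$. To see this, apply (W3) successively to each pair formed by a graph of $B$ and a graph of $H$. Each step shrinks the two graphs and preserves their union.

The next lemma orders the warnings so that each of them knows which earlier ones have been given.

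\begin{Lem}\label{sort}
Let $B^1,B^2,\dots$ be a finite or infinite sequence of graphs in $\K$. There is a countable totally ordered family $(G_u)$ of graphs in $\K$, finite if the sequence is, such that:
\begin{enumerate}[(i)]
\item Each $G_u$ is contained in some $B^k$, and each $B^k$ is a finite union of sets $G_u$.
\item $G_v\setminus G_u\in\K$ whenever $u<v$.
\item For each $u$, the union $\bigcup_{v\ge u}G_v$ equals a finite subunion.
\end{enumerate}
\end{Lem}

\begin{proof}
Suppose that $G_1,\dots,G_m$ satisfy (ii), and let $B$ be the next graph of the sequence. Put $C_0:=B$ and $H_j:=G_{j+1}\cup\dots\cup G_m$. For $j=0,\dots,m-1$, reduce $(C_j,H_j)$ to $(B_j,H_j')$ and put
\[
C_{j+1}:=C_j\setminus B_j=C_j\cap H_j'\in\K .
\]
With $B_m:=C_m$, the sets $B_0,\dots,B_m$ partition $B$. We use the order $B_0,G_1,B_1,\dots,G_m,B_m$.

For $i>j$ we have $G_i\setminus B_j=G_i\cap H_j'\in\K$. For $1\le i\le j$ we have $B_j\subset C_j\subset H_{j-1}$, and therefore
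\[
B_j\setminus G_i=\bigcup_{l\ge j}B_j\cap(G_l\setminus G_i)\in\K .
\]
So (ii) is preserved. The inclusion $B_j\subset H_{j-1}$ also shows that the union of $G_i$ and its successors is unchanged by the insertion. Inserting $B^1,B^2,\dots$ in turn proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{structure}}\label{ssec:rank}

\emph{Part (i):} Call a map $r:\Omega\times[0,\infty)\to Q\cup\{\infty\}$ with finitely many values a \emph{rank} if, for each $u\in Q$, the set $\{r=u\}$ belongs to $\Lambda_u$ and is contained in $D_u$. A rank remains a rank if it is changed to $0$ or to $\infty$ on a predictable set. A stopping time $S$ belongs to the cascade if and only if $\gr S$, or equivalently $\from S$, is of the form $\{r<\infty\}$ for a rank $r$. This gives (W1). Minima and maxima of two ranks are ranks, which gives (W2). Finally, if $r,r'$ are ranks, we obtain ranks by changing $r$ to $\infty$ on $\{r>r'\}$ and $r'$ to $\infty$ on $\{r'\ge r\}$. This gives (W3).

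\smallskip
For the other two parts, note that for $\cS$ closed and $S\in\cS$,
\[
\mathcal M(S):=\{B\in\mathcal O:\ S|B\in\cS\text{ and }S|B^c\in\cS\}
\]
is a $\sigma$-field containing $\cP$.

\smallskip
\emph{Part (ii):} Apply Lemma \ref{sort} to the graphs of the times in $\cS_0$. Add a least index $0$ with $\Lambda_0:=\cP$, and put for $u>0$
\[
D_u:=\bigcup_{v\ge u}G_v,\qquad \Lambda_u:=\cP\vee\sigma(G_v,D_v:\ 0<v\le u).
\]
Each generator $D$ added to $\cP$ is a finite union of graphs. Its counting process $N$ is c\`adl\`ag and satisfies $N=N_-+\one_D$ with $N_-$ predictable. So the $\Lambda_u$ are Meyer-$\sigma$-fields, and we have a cascade whose stopping times include $\cS_0$.

Let $G_v=\gr{U_v}$. For $0<u\le v$, Lemma \ref{sort} (ii) and $G_v\subset D_u$ show that $G_u,D_u\in\mathcal M(U_v)$. Hence $\Lambda_v\subset\mathcal M(U_v)$. A $\Lambda_u$-stopping time $S$ with $\gr S\subset D_u$ is the minimum of finitely many times $U_v|\gr S$ with $v\ge u$, so it belongs to $\cS$.

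\smallskip
\emph{Part (iii):} Necessity is clear. For sufficiency, let $\Lambda:=\sigma(\from S:S\in\cS)$, which is a Meyer-$\sigma$-field. By assumption, $\Lambda\subset\mathcal M(S)$ for every $S\in\cS$. Each set in $\Lambda$ agrees with a predictable set outside countably many graphs of times in $\cS$, because such sets form a $\sigma$-field containing the generators. Apply this to $\gr T$ with $T\in\cS^\Lambda$. The predictable set so obtained is contained in countably many graphs of stopping times, and hence is a countable union of predictable graphs. Thus $\gr T\subset\bigcup_k\gr{S_k}$ with $S_k\in\cS$, and $T=\inf_k(S_k|\gr T)\in\cS$. \qed

\section{Limits of optimal stopping problems}\label{sec:lim}

\subsection{The limit theorem}

Fix Polish spaces $E_0$ and $(E,d)$, and give $[0,\infty]$ the metric $|e^{-s}-e^{-t}|$. Let $\DD$ be the space of c\`adl\`ag paths $x:[0,\infty]\to E$ with $x(\infty)=x(\infty-)$, with the $J_1$-topology for this compact time interval. We put $x(0-):=x(0)$. Finite horizons are covered by stopping the paths.

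\begin{Def}
A \emph{model} $M=(\Omega,\mathbb F,\F,\PP,\xi,X)$ is a filtered probability space with the usual conditions, an $E_0$-valued random variable $\xi$, and an adapted process $X$ with paths in $\DD$. A \emph{reward} is a bounded continuous function $\varphi$ on $E_0\times([0,\infty]\times E)^N$ for some $N\ge1$. Its \emph{classical value} and its \emph{value for a warning system} $\cS$ are
\begin{align*}
\V(\varphi;M)&:=\sup_{\tau_1,\dots,\tau_N\text{ stopping times}}\EE\,\varphi\big(\xi,(\tau_j,X_{\tau_j})_{j\le N}\big),\\
\V(\varphi;M,\cS)&:=\sup_{S_1,\dots,S_N\in\cS}\EE\,\varphi\big(\xi,(S_j,X_{S_j-})_{j\le N}\big).
\end{align*}
\end{Def}

The variable $\xi$ need not be observable; it can, for instance, be the whole path of $X$. The left limit in the second line expresses that a warning lets the controller act before the jump. If $\cS$ consists of the predictable times, the two values agree. For $N=1$ and $\cS=\cS^\Lambda$ we obtain El Karoui's problem for the $\Lambda$-projection of $\varphi(\xi,t,X_{t-})$; see \cite{BB18}, Section 2.2.

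\begin{Thm}\label{main}
\begin{enumerate}[a)]
\item Every sequence of models $M^n$ for which $(\xi^n,X^n)$ is tight has a subsequence along which $(\xi^n,X^n)$ converges in law and $\V(\varphi;M^n)$ converges for every reward $\varphi$.
\item For a law $\mu$ on $E_0\times\DD$ and a functional $\V$ on rewards, the following are equivalent:
\begin{enumerate}[(i)]
\item There are models $M^n$ such that $(\xi^n,X^n)$ converges in law to $\mu$ and $\V(\varphi;M^n)\to\V(\varphi)$ for every reward $\varphi$.
\item $\V=\V(\cdot\,;M,\cS)$, where $(\xi,X)$ has law $\mu$ and $\cS$ is the set of stopping times of a cascade.
\item $\V=\V(\cdot\,;M,\cS)$, where $(\xi,X)$ has law $\mu$ and $\cS$ is a warning system.
\end{enumerate}
\end{enumerate}
\end{Thm}

The proof rests on the next two propositions.

\subsection{From classical problems to a warning system}

\begin{Pro}\label{compact}
Let $(\xi^n,X^n)$ be tight and let $\mathfrak U$ be a free ultrafilter on $\mathbb N$. There are a model $M$ and a closed warning system $\cS$ such that, along $\mathfrak U$, the law of $(\xi^n,X^n)$ converges to that of $(\xi,X)$ and $\V(\varphi;M^n)\to\V(\varphi;M,\cS)$ for every reward $\varphi$.
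\end{Pro}

\begin{proof}
All limits in $n$ are taken along $\mathfrak U$.

\emph{Step 1: The limit model.} Let $\Omega:=\prod_n\Omega^n$. For events $A_n\in\mathbb F^n$ put
\[
[A_n]:=\{\omega:\{n:\omega_n\in A_n\}\in\mathfrak U\}.
\]
By Loeb's theorem \cite{Loe75}, $\PP([A_n]):=\lim\PP^n(A_n)$ extends to a complete probability measure. Moreover, for $\sigma$-fields $\mathcal H^n\subset\mathbb F^n$, the sets which almost surely equal some $[A_n]$ with $A_n\in\mathcal H^n$ form a $\sigma$-field $[\mathcal H^n]$. If $\mathcal H^n$-measurable variables $Y^n$ are tight in a Polish space, then $Y(\omega):=\lim Y^n(\omega_n)$ exists on $[Y^n\in K]$ for each compact $K$, and hence almost surely. It is $[\mathcal H^n]$-measurable, and its law is the limit of the laws.

Put $(\xi,X):=\lim(\xi^n,X^n)$ and $\F_t:=\bigcap_{s>t}[\F^n_s]$. By the definition of the $J_1$-topology, any random times $\tau^n$ with limit $\sigma$ satisfy
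\begin{equation}\label{two}
\lim X^n_{\tau^n}\in\{X_{\sigma-},X_\sigma\}\quad\text{a.s.}
\end{equation}
In particular $X_t=\lim_k\lim_nX^n_{t+1/k}$, so $X$ is adapted.

\emph{Step 2: Attainable pairs.} Call $(\sigma,Y)$ \emph{attainable} if it equals $\lim(\tau^n,X^n_{\tau^n})$ for some $\F^n$-stopping times $\tau^n$. Then $\sigma$ is a stopping time, since $\{\sigma<t\}$ is the union of the sets $[\tau^n\le s]$ over rational $s<t$. We need three properties.

(A) If $A\in[\F^n_{\tau^n}]$, the pair equal to $(\sigma,Y)$ on $A$ and to $(\infty,X_\infty)$ elsewhere is attainable. Indeed, write $A=[A_n]$ and use $(\tau^n)_{A_n}$.

(B) Limits in probability of attainable pairs are attainable. Let $\rho$ be a bounded metric on $[0,\infty]\times E$, and let $Z_k=\lim_nZ^n_k$ be attainable with $\EE\rho(Z_k,Z_{k+1})<2^{-k}$. Let $k(n)$ be the largest $k\le n$ such that $\EE^n\rho(Z^n_j,Z^n_{j+1})<2^{-j}$ for all $j<k$. Then $k(n)\to\infty$, and the attainable pair $Z:=\lim Z^n_{k(n)}$ satisfies $\EE\rho(Z,Z_k)\le2^{1-k}$.

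(C) For every stopping time $\sigma$, the pair $(\sigma,X_\sigma)$ is attainable. Let $\sigma_k$ be the first point of $2^{-k}\mathbb N\cap[0,k]$ strictly after $\sigma$, or $\infty$ if there is none. As $\{\sigma_k=t\}\in[\F^n_t]$, there are $A_n^t\in\F^n_t$ with $\{\sigma_k=t\}=[A^t_n]$. The stopping times $\min\{t:\omega_n\in A^t_n\}$ have limit $\sigma_k$. Now use \eqref{two} and (B).

\emph{Step 3: The warning system.} Define
\[
\cS:=\{S:\ (S,X_{S-})\text{ is attainable}\}.
\]
By (C), $\cS$ contains every stopping time at which $X$ is almost surely continuous. By (B) and (C), applied to an announcing sequence, it contains the predictable times.

Let $S,T\in\cS$ be attained by $(\tau^n)$ and $(\tilde\tau^n)$. For $B\in\F_t$,
\[
B\cap\{t<S\}=\bigcup_{s>t,\ s\in\mathbb Q}B\cap[s<\tau^n]\in[\F^n_{\tau^n}].
\]
So (A) gives $S|C\in\cS$ for every predictable $C\subset\,\after0$. Also $S|(C\cap\gr0)\in\cS$ for every $C\in\cP$, as $X$ is continuous at $0$. The times $\tau^n\wedge\tilde\tau^n$ and $\tau^n\vee\tilde\tau^n$ attain $S\wedge T$ and $S\vee T$. This proves (W2) and (W1), and (B) shows that $\cS$ is closed.

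The event $\Gamma:=[\tau^n\le\tilde\tau^n]$ satisfies $\{S<T\}\subset\Gamma\subset\{S\le T\}$, and $S_\Gamma,T_{\Gamma^c}\in\cS$ by (A). The times $S_\Gamma\wedge S_{\{S>T\}}$ and $T_{\Gamma^c}\wedge T_{\{T>S\}}$ belong to $\cS$ and break the tie. This is (W3).

\emph{Step 4: The values.} By construction, $\lim\V(\varphi;M^n)$ is the maximum of the expected reward over $N$-tuples of attainable pairs. It remains to approximate each attainable $(\sigma,Y)=\lim(\tau^n,X^n_{\tau^n})$ by pairs $(S,X_{S-})$ with $S\in\cS$.

By \eqref{two}, $X_{\sigma-}=\lim_k\lim_nX^n_{(\tau^n-1/k)^+}$ is $[\F^n_{\tau^n}]$-measurable. So (A) applies to $W:=\{Y=X_{\sigma-}\}$ and gives $\sigma_W\in\cS$. The times $S_k:=\sigma_W\wedge(\sigma+1/k)$ belong to $\cS$, and $(S_k,X_{S_k-})\to(\sigma,Y)$ almost surely.
\end{proof}

\begin{Rem}
By Step 4, asymptotically optimal stopping times have as their limit a pair $(\sigma,W)$ with $\sigma_W\in\cS$ which attains the limit value. It stops before the jump on $W$ and after it on $W^c$. For $\cS=\cS^\Lambda$ this is El Karoui's divided stopping time $(\sigma,\emptyset,W,W^c)$ for the reward process $\varphi(\xi,t,X_{t-})$.
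\end{Rem}

\subsection{From a warning system to classical problems}

Call two random elements \emph{$\eta$-close} if their distance exceeds $\eta$ with probability at most $\eta$. We use the Skorokhod metric on $\DD$ and the maximum metric on $[0,\infty]\times E$.

\begin{Pro}\label{realize}
Let $\cS$ be a warning system in a model $M$, let $S_1,\dots,S_m\in\cS$ and $\eta>0$. There are a filtration $\G$ with $\F_t\subset\G_t\subset\F_{t+\eta}$ and a $\G$-adapted process $\tilde X$, $\eta$-close to $X$ and with values in the range of $X$, such that:
\begin{enumerate}[(i)]
\item Each $(S_k,X_{S_k-})$ is $\eta$-close to $(\tau,\tilde X_\tau)$ for some $\G$-stopping time $\tau$.
\item For every $\G$-stopping time $\tau$, the pair $(\tau,\tilde X_\tau)$ is $\eta$-close to $(S,X_{S-})$ for some $S\in\cS$.
\end{enumerate}
If $\cS$ is punctual, we can take $\tilde X=X$.
\end{Pro}

The difficulty is (ii). If all warnings were delivered together, the controller could also act on the absence of one of them. We therefore deliver them in the order of Lemma \ref{sort}, on rapidly decreasing time scales. A controller who waits to see whether a further warning comes is then, with high probability, overtaken by the shock if it does not.

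\begin{proof}
It suffices to obtain $5\eta$-closeness.

\emph{Step 1: The warnings.} Choose predictable times $R_l>0$ with disjoint graphs, and totally inaccessible times $T_l$, such that every jump of $X$ occurs at one of them. With $J:=\bigcup_l\gr{R_l}$, we arrange that the times $S_k|(\after0\,\setminus J)$ are totally inaccessible. Choose $p\ge1$ and $L<\infty$ such that, outside an event of probability $\eta$,
\begin{itemize}
\item no finite $S_k$ equals an $R_l$ with $l>p$;
\item all jumps of size greater than $\eta$ occur at times $R_l$ or $T_l$ with $l\le p$;
\item the finite ones among the $S_k$ and the $R_l,T_l$ with $l\le p$ are at most $L$.
\end{itemize}
From now on, $l\le p$. Apply Lemma \ref{sort} to the graphs
\[
\gr{S_k}\cap(\after0\,\setminus J),\qquad \gr{S_k}\cap\gr{R_l},\qquad \gr{R_l}.
\]
If $\cS$ is punctual, apply it only to the graphs of the first kind, and append the atoms into which the $\gr{S_k}$ cut each $\gr{R_l}$. These atoms belong to $\K$ and meet no other member of the family.

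In both cases we obtain $U_1,\dots,U_q\in\cS$, each totally inaccessible or a restriction of some $R_l$. By Lemma \ref{sort} (ii) and (W1),
\begin{equation}\label{adm}
(U_v)_A\in\cS\quad\text{for all }A\in\mathcal A_v:=\F_{U_v-}\vee\sigma(\{U_u=U_v\}:u<v).
\end{equation}

\emph{Step 2: The filtration and the process.} Let $\eta/2\ge\delta_1>\dots>\delta_q$ be powers of $2$, to be chosen in Step 3. Let $\lfloor t\rfloor_v$ be the largest multiple of $\delta_v$ strictly below $t$, with $\lfloor\infty\rfloor_v=\infty$. Put
\[
\theta_v:=\lfloor U_v\rfloor_v,\qquad
c_v:=\begin{cases}\lfloor U_v\rfloor_{v+1}&\text{if $\gr{U_v}$ meets $\gr{U_u}$ for some $u>v$,}\\ U_v&\text{otherwise.}\end{cases}
\]
Then
\begin{equation}\label{order}
c_u\le\theta_v\le c_v\quad\text{on }\{U_u=U_v<\infty\},\qquad u<v.
\end{equation}
On $\{R_l<\infty\}$ let $R_l':=c_v$, where $v$ is the last index with $U_v=R_l$; elsewhere let $R'_l:=\infty$. We move the jump at $R_l$ to $R_l'$ by setting
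\[
\kappa(t):=t\vee\max\{R_l:R_l'\le t\},\qquad \tilde X_t:=X_{\kappa(t)}.
\]
In the punctual case $R_l'=R_l$, so $\tilde X=X$.

The controller receives $p+q$ \emph{messages}. Warning $v$ is delivered at $\theta_v$ and is \emph{attached} to $U_v$. A report of $(R_l,X_{R_l})$ is delivered at $R_l'$ and is attached to $R_l$. Each message, including its delivery time, is known in $\F$ at the time to which it is attached, and is delivered at most $\delta_1$ before that time.

Let $\m$ be the list of messages with their delivery times. Let $\m^t$ be this list with blanks in place of the messages not delivered by time $t$. Let $\G$ be the right-continuous version of $\G^0_t:=\F_t\vee\sigma(\m^t)$. Then $\F_t\subset\G_t\subset\F_{t+\delta_1}$, and $\tilde X$ is $\G$-adapted.

\emph{Step 3: The time scales.} Let $\mathcal T$ consist of the $T_l$ and the totally inaccessible $U_v$. For $T\in\mathcal T$, the compensator $A^T$ of $\one_{\from T}$ is continuous. So every $\F$-stopping time $\sigma$ satisfies
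\begin{equation}\label{inacc}
\sum_{T\in\mathcal T}\PP(\sigma<T\le\sigma+2\delta)\le w(\delta):=\sum_{T\in\mathcal T}\EE\sup_t\big(A^T_{t+2\delta}-A^T_t\big),
\end{equation}
and $w(\delta)\to0$ as $\delta\downarrow0$. Put $n_0:=2^{p+q}$ and $n_v:=2^{p+q}(2+L/\delta_v)^v$.

Choose $\delta_1,\dots,\delta_q$ successively so small that $n_vw(\delta_{v+1})\le\eta/q$ for $0\le v<q$, and that the following hold, together with the properties listed in Step 1, on an event $\Omega_0$ of probability at least $1-3\eta$:
\begin{itemize}
\item \emph{Separation:} distinct finite values among $0$, the $U_v$ and the $T_l$ are more than $4\delta_1$ apart.
\item \emph{Oscillation:} $d(X_s,X_t)\le2\eta$ if $s\le t\le s+2\delta_1$ and $(s,t]$ contains no $R_l$ or $T_l$.
\item $\theta_v<c_v$ whenever $U_v<\infty$.
\end{itemize}
We also require that $\tilde X$ be $\eta$-close to $X$. This holds for small $\delta_1$, whatever the other scales are. Indeed, use a time change which maps each $R_l'$ to $R_l$ and is the identity outside shrinking neighbourhoods of the $R_l$.

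\emph{Step 4: Proof of (i).} Let $\tau:=S_k\wedge\min\{\theta_v:\gr{U_v}\subset\gr{S_k}\}$ and work on $\Omega_0$. If $S_k\in\{0,\infty\}$, then $\kappa(\tau)=\tau=S_k$. Otherwise $S_k=U_v$ for some $v$ occurring in the minimum, and $S_k-\delta_1\le\tau<c_v\le S_k$. By \eqref{order} and separation, $\kappa(\tau)=\tau$. Hence $d(\tilde X_\tau,X_{S_k-})\le2\eta$.

\emph{Step 5: The controller cannot resolve the next scale.} Every $\G$-stopping time is a decreasing limit of $\G^0$-stopping times with finitely many values. So, for (ii), it is enough to prove $4\eta$-closeness for
\[
\tau=\min\{t_i:(\omega,\m^{t_i})\in C_i\},
\]
with finitely many $t_i$ and sets $C_i\in\F_{t_i}\otimes\mathcal B$, where $\mathcal B$ is the Borel $\sigma$-field on lists.

Call a message \emph{pending} if it has been delivered by time $\tau$ and is attached to a time strictly after $\tau$. For $0\le v<q$, let $\Pi_v$ be the event that $\tau\le L$ and no messages other than warnings $1,\dots,v$ are pending. We claim that on $\Pi_v$, $\tau$ equals one of at most $n_v$ fixed $\F$-stopping times.

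Fix a set $I$ of messages. For each warning $u\le v$ outside $I$, fix either a blank or a delivery time in $\delta_v\mathbb N_0\cap[0,L]$. Form the list consisting of the true messages in $I$, these fixed entries, and blanks elsewhere. Among the $t_i$ which are no earlier than the fixed delivery times and the times to which the messages in $I$ are attached, let $\sigma$ be the first for which $\omega$ and this list form a point of $C_i$. Then $\sigma$ is an $\F$-stopping time. It equals $\tau$ wherever $I$ is the set of messages attached to times up to $\tau$ and the fixed entries describe the pending messages. There are at most $n_v$ choices, which proves the claim.

By \eqref{inacc}, the following therefore holds outside an event of probability $\eta$:
\begin{equation}\label{miss}
\text{for }0\le v<q,\text{ if $\Pi_v$ occurs, then no $T\in\mathcal T$ lies in }(\tau,\tau+2\delta_{v+1}].
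\end{equation}

\emph{Step 6: Proof of (ii).} Let $\m_v$ be the list which retains only the messages attached to times strictly before $U_v$ and the warnings $u\le v$ with $U_u=U_v$. It is $\mathcal A_v$-measurable, and hence
\[
A_v:=\{U_v<\infty\}\cap\bigcup_i\{t_i<c_v,\ (\omega,\m_v^{t_i})\in C_i\}\in\mathcal A_v .
\]
By \eqref{order} and separation, $\m^t=\m_v^t$ for $t<c_v$ on $\Omega_0\cap\{U_v<\infty\}$. So $A_v=\{\tau<c_v\}$ on this event. Since $\tau+\delta_1$ is an $\F$-stopping time, $\tau+2\delta_1$ is predictable. By \eqref{adm},
\[
S:=(\tau+2\delta_1)\wedge\min_v(U_v)_{A_v}\in\cS .
\]

Work on the part of $\Omega_0$ where \eqref{miss} holds. If $\tau=\infty$, then $S=\infty$, so suppose $\tau<\infty$. Let $t$ be a finite value of one of the $U_u$, and let $v$ be the last index with $U_v=t$. By \eqref{order}, $t$ occurs among the times $(U_u)_{A_u}$ if and only if $\tau<c_v$. We claim that
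\[
\tau<c_v\iff\kappa(\tau)<t .
\]
If $t=R_l$ for some $l$, then $c_v=R_l'$ and the claim follows from separation. Otherwise $U_v\in\mathcal T$, and separation shows that $\kappa(\tau)<t$ is equivalent to $\tau<t$. Suppose that $c_v\le\tau<t$. Then $v<q$ and $t\le\tau+\delta_{v+1}$. All pending messages are attached to $t$, so $\Pi_v$ occurs. This contradicts \eqref{miss} and proves the claim.

Thus $S$ is the minimum of $\tau+2\delta_1$ and the first value of the $U_u$ strictly after $\kappa(\tau)$. In particular $\tau\le\kappa(\tau)<S\le\tau+2\delta_1$, and the interval $(\kappa(\tau),S)$ contains no $U_u$, hence no $R_l$. If it contained a $T_l$, then by separation no message would be pending, contradicting \eqref{miss} for $v=0$. The oscillation bound now gives $d(X_{S-},\tilde X_\tau)\le2\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Part a):} For fixed $N$, the laws of $(\xi^n,(\tau_j,X^n_{\tau_j})_{j\le N})$, over all $n$ and all stopping times, lie in one compact metrizable set. By a diagonal argument, along a subsequence the closures of the sets of these laws converge in the Hausdorff metric for every $N$. The suprema of continuous functionals then converge. Prokhorov's theorem gives the convergence in law.

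\smallskip
\emph{Part b):} Any warning system $\cS$ has a countable subset $\cS_0=\{S_1,S_2,\dots\}$ which yields the same supremum for every reward. This is because, for each $N$, the laws of $(\xi,(S_j,X_{S_j-})_{j\le N})$ form a separable metric space.

(i) $\Rightarrow$ (ii): Apply Proposition \ref{compact} and then Theorem \ref{structure} (ii) with this $\cS_0$.

(ii) $\Rightarrow$ (iii): This is Theorem \ref{structure} (i).

(iii) $\Rightarrow$ (i): Let $M^n$ be given by Proposition \ref{realize} for $S_1,\dots,S_n$ and $\eta=1/n$, with $\xi^n=\xi$. With probability arbitrarily close to one, $\xi$ and the range of $X$ lie in fixed compact sets, on which a given reward is uniformly continuous. So part (i) of the proposition yields $\liminf\V(\varphi;M^n)\ge\V(\varphi;M,\cS)$, and part (ii) yields $\limsup\V(\varphi;M^n)\le\V(\varphi;M,\cS)$. \qed

\section{Vanishing foresight and the scope of Meyer-$\sigma$-fields}\label{sec:fore}

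\subsection{Limits for a fixed process}

In this subsection and the next we fix a model $M$ in which $\Omega=E_0$ is Polish, $\mathbb F$ is the completed Borel $\sigma$-field and $\xi$ is the identity. Signals may be noisy, so we allow the space to be enlarged. The following condition is a form of the $\varepsilon$-causality of \cite{BBPSZ25}.

\begin{Def}
A model $M'$ is an \emph{extension of $M$ with foresight $\varepsilon\ge0$} if $\xi'$ has law $\PP$, $X'=X(\xi')$, and, for all $t$, we have $(\xi')^{-1}(\F_t)\subset\F'_t$ and
\begin{equation}\label{causal}
\EE'[g(\xi')\one_A]=\EE'\big[\EE[g|\F_{t+\varepsilon}](\xi')\one_A\big]
\quad\text{for }A\in\F_t'\text{ and bounded Borel }g.
\end{equation}
A \emph{limit of vanishing foresight} is a pointwise limit of functionals $\V(\cdot\,;M^n)$ for extensions $M^n$ with foresight $\varepsilon_n\to0$.
\end{Def}

We identify objects on $\Omega$ with their compositions with $\xi'$. In an extension \emph{without foresight}, that is with $\varepsilon=0$, all $\F$-martingales remain martingales. In particular, totally inaccessible times keep their compensators and remain totally inaccessible.

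\begin{Thm}\label{foresight}
\begin{enumerate}[(i)]
\item The limits of vanishing foresight are exactly the functionals $\V(\cdot\,;M',\cS)$ with $M'$ an extension without foresight and $\cS$ a punctual warning system in $M'$.
\item For every Meyer-$\sigma$-field $\Lambda$ of $\F$ there are filtrations $\G^n$ on $\Omega$ itself, with $\F_t\subset\G^n_t\subset\F_{t+1/n}$, whose classical values converge to $\V(\varphi;M,\cS^\Lambda)$ for every reward $\varphi$.
\end{enumerate}
\end{Thm}

\begin{proof}
For a punctual system, the models built in the proof of (iii) $\Rightarrow$ (i) in Theorem \ref{main} keep the process and have foresight $1/n$. As $\cS^\Lambda$ is punctual, this proves (ii) and one inclusion in (i).

For the other inclusion, let $M^n$ be extensions with foresight $\varepsilon_n\to0$ whose values converge. Cover the jumps of $X$ by $\F$-predictable times $R_l>0$ and totally inaccessible times $T_l$. Adding the processes $\one_{\from{R_l}}$ to $X$ as further coordinates, we may assume that $X$ jumps at every finite $R_l$. Let $M'$ and $\cS$ be as constructed in Proposition \ref{compact}.

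\emph{$M'$ is an extension without foresight.} All $\xi^n$ have law $\PP$. So Lusin's theorem shows that, for every Borel map $g$ into a Polish space,
\begin{equation}\label{lusin}
\lim g(\xi^n)=g(\xi')\quad\text{a.s.}
\end{equation}
Hence $X'=X(\xi')$ and $(\xi')^{-1}(\F_t)\subset\F'_t$. Let $t<s<s'$ and $A=[A_n]\in\F_t'$ with $A_n\in\F^n_s$. For large $n$, \eqref{causal} holds for $A_n$ with $\F_{s'}$ on the right. Passing to the limit by \eqref{lusin} and letting $s'\downarrow t$ gives \eqref{causal} for $M'$ with $\varepsilon=0$.

\emph{$\cS$ is punctual.} Let $S\in\cS$ be attained by $(\tau^n)$, and let $(R^{(k)})$ announce $R:=R_l$. Choose $k(n)\ge n$ with $\PP^n(R^{(k(n))}<\tau^n<R)\le1/n$. By \eqref{lusin}, the restrictions of $R^{(k(n))}$ to $\{R^{(k(n))}<\tau^n\}$ show that $R_\Gamma\in\cS$ for $\Gamma:=[\tau^n\ge R]$.

On $\{R<\infty\}$ we have $\{S>R\}\subset\Gamma\subset\{S\ge R\}$. On $\Gamma\cap\{S=R<\infty\}$ we have $\lim X^n_{\tau^n}=X_R\ne X_{R-}$, by \eqref{lusin} applied to $X_R$ and to the oscillation of $X$ on $[R,R+\delta]$. As $(\tau^n)$ attains $(S,X_{S-})$, this event is null. Thus $R_{\{R<S\}}\in\cS$, and with (W1) we get $\gr{R_l}\setminus\gr S\in\K$.

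Now let $U\in\cS$ be any time whose graph avoids all $\gr{T_l}$. Then $\gr U\setminus\gr S$ is the union of the sets $\gr U\cap(\gr{R_l}\setminus\gr S)\in\K$ and of the graph of a stopping time at which $X$ is continuous. The latter time belongs to $\cS$, and $\cS$ is closed. Hence
\begin{equation}\label{compl}
U_{\{U\ne S\}}\in\cS .
\end{equation}
This applies in particular to every $\F'$-predictable $U$.
\end{proof}

\subsection{When one Meyer-$\sigma$-field is enough}

\begin{Thm}\label{dichotomy}
The following are equivalent:
\begin{enumerate}[(i)]
\item $X$ almost surely does not jump at any totally inaccessible time.
\item Every limit of vanishing foresight equals $\V(\cdot\,;M',\cS^\Lambda)$ for a Meyer-$\sigma$-field $\Lambda$ on an extension $M'$ without foresight.
\end{enumerate}
If (i) fails, then (ii) fails already for rewards with $N=2$.
\end{Thm}

\begin{proof}
\emph{(i) $\Rightarrow$ (ii):} No times $T_l$ are needed in the preceding proof, so \eqref{compl} holds for all $U,S\in\cS$. Apply Theorem \ref{structure} (iii).

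\smallskip
\emph{(ii) $\Rightarrow$ (i):} Suppose that $X$ jumps at a totally inaccessible time $T$ on $\{T<\infty\}$, and that this event has positive probability. We may assume that $T$ takes values in $[0,L]\cup\{\infty\}$. Let $A$ be its compensator and $\ell(t):=(L+1-t)^+\wedge1$. For stopping times $S_1,S_2$ in an extension without foresight, put $H_j:=\{S_j=T<\infty\}$ and
\[
\Phi:=\PP(H_1\setminus H_2)+4\PP(H_2)-4\EE[\ell(S_2)\one_{\{S_2<T\}}],\qquad
\Psi:=\Phi-4\PP(H_1\cap H_2).
\]

\emph{The suprema of $\Phi$ and $\Psi$ over $\cS^2$ are determined by $\V(\cdot\,;M',\cS)$.} Replace $\one_{\{S=T<\infty\}}$ and $\ell(S)\one_{\{S<T\}}$ by
\[
\one_{\{T<\infty\}}(1-k|S-T|)^+(1-k\,d(X_{S-},X_{T-}))^+
\quad\text{and}\quad\ell(S)\big(k(T-S)^+\wedge1\big).
\]
An error occurs only if $T-1/k<S<T$, or if $d(X_{t-},X_{T-})<1/k$ for some $t\in(T,T+1/k)$. By \eqref{inacc} and the jump at $T$, the probability of this tends to $0$, uniformly in $S$ and $M'$. By Lusin's theorem, $(T,X_{T-})$ is continuous on compact sets of probability close to one. Tietze's theorem then provides rewards with $N=2$ whose expectations converge to $\Phi$ and $\Psi$, uniformly in $S_1$, $S_2$ and $M'$.

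\emph{For a Meyer-$\sigma$-field the two suprema agree.} Indeed, replacing $S_1$ by $(S_1)_{\{S_1\ne S_2\}}$ leaves $\Phi$ unchanged and makes $H_1\cap H_2$ empty.

\emph{For a suitable punctual system they differ.} Adjoin a standard exponential variable $\zeta$ and a fair coin, independent of each other and of $\mathbb F$. Let $T^\circ:=\inf\{t:A_t\ge\zeta\}$ be a false alarm and put $U:=T\wedge T^\circ$. Let $U':=U$ if $T<T^\circ$ and the coin shows heads, and $U':=\infty$ otherwise. Enlarging $\F$ progressively by $U$ and $U'$ gives an extension without foresight. Its predictable processes agree on $\gr{0,U}$ with $\F$-predictable ones. For $\F$-predictable $Z\ge0$,
\[
\EE[Z_U\one_{\{T^\circ<T\}}]=\EE\int_0^\infty Z_te^{-A_t}\,dA_t=\EE[Z_U\one_{\{T<T^\circ\}}].
\]
So $U$ is totally inaccessible, and $U\le L$ when finite. Given $\F'_{U-}$, on $\{U<\infty\}$ the cases
\[
U<T,\qquad U=T<U',\qquad U=T=U'
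\]
have probabilities $\frac12$, $\frac14$ and $\frac14$.

Take the cascade with $\Lambda_0=\cP(\F')\vee\sigma(\gr U)$, $\Lambda_1=\Lambda_0\vee\sigma(\gr{U'})$ and $D_1=\gr{U'}$. The graph of any of its stopping times has the form $(C_0\cap\gr U)\cup(C_1\cap\gr{U'})\cup C$ with predictable $C_0,C_1,C$. Here $C$ is a countable union of predictable graphs and so avoids $\gr U$ and $\gr T$. In particular the system is punctual.

Each $S_j$ thus selects one of three rules in an $\F'_{U-}$-measurable way: ignore $U$, stop at $U$ only if $U=U'$, or stop at $U$. On $\{U<\infty\}$, the conditional contribution to $\Psi$ is at most $\frac12$ if $S_2$ uses the first rule, and at most $0$ if it uses the third. If $S_2$ uses the second rule, the contribution is at most $1$, $0$ or $\frac14$, according to the rule of $S_1$. On $\{U=\infty\}$ it is at most $0$. Hence
\[
\sup\Psi\le\PP(U<\infty)<\tfrac54\PP(U<\infty)=\Phi(U,U').
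\]
By Theorem \ref{foresight}, this cascade gives a limit of vanishing foresight which violates (ii).
\end{proof}

\subsection{A warning with uncertain lead time}

The next example needs only one warning and one exercise right. It also shows that the depth in Theorem \ref{main} cannot be bounded.

Let $T$ be standard exponential. Let $Y$ be independent of $T$, with support $\{1,\dots,m\}$, or with support $\mathbb N$ if $m=\infty$. Put $\xi=(T,Y)$ and $X_t=Y\one_{\{t\ge T\}}$. Let $M^n$ carry the smallest filtration with the usual conditions for which $X$ is adapted and $\Theta^n:=(T-Y/n)^+$ is a stopping time. So larger shocks are noticed earlier.

\begin{Pro}\label{lead}
Let $\V$ be any subsequential limit of $\V(\cdot\,;M^n)$. If a cascade, in any model with the same law of $(\xi,X)$, has the values $\V(\varphi)$ for all rewards with $N=1$, then its depth is at least $m$. In particular, for $m\ge2$ no Meyer-$\sigma$-field has these values.
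\end{Pro}

\begin{proof}
Suppose that the cascade has finite depth, and let $\cS$ be its set of stopping times.

\emph{First, $T^k:=T_{\{Y\ge k\}}\in\cS$ for every $k$.} Consider the reward
\[
\varphi((s,y),t,x):=-\big|e^{-t}-e^{-s}\one_{\{y\ge k\}}\big|-\one_{\{y\ge k,\,x\ne0\}}\le0 .
\]
In $M^n$, stop at $\Theta^n+(k-\frac12)/n$ if the shock has not yet come, and never otherwise. This shows $\V(\varphi)=0$. So there are $S_j\in\cS$ such that, almost surely, $S_j\to T^k$ and $S_j\le T^k$ eventually. Then $\from{T^k}\,=\limsup_j\from{S_j}$. As the depth is finite, the lower limit of the ranks of these intervals (Section \ref{ssec:rank}) is a rank. Hence $T^k\in\cS$.

\emph{Second, if $T_B\in\cS$ and $k<l\le m$, then $\PP(B|Y=k)\le\PP(B|Y=l)$.} Any stopping time $\tau$ of $M^n$ satisfies $\tau\wedge T=g(\Theta^n)\wedge T$ for a Borel function $g$. With $\zeta$ standard exponential, lack of memory gives
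\[
\big|\PP(\tau<T|Y=y)-\PP(g(\zeta)<\zeta+y/n)\big|\le y/n ,
\]
and the second probability is nondecreasing in $y$. So the reward
\[
\one_{\{x=0\}}\Big(\frac{\one_{\{y=k\}}}{\PP(Y=k)}-\frac{\one_{\{y=l\}}}{\PP(Y=l)}\Big)
\]
has limit value at most $0$. Evaluating it at $T_B$ gives the assertion.

Now fix a finite $l\le m$ and ranks $r_k$ with $\{r_k<\infty\}=\gr{T^k}$ for $k\le l$. Replacing $r_k$ by $\min(r_k,\dots,r_l)$, we may assume $r_1\le\dots\le r_l$. For $k<l$, the set $\{r_k<r_{k+1}\}$ is the graph of a time $T_B\in\cS$ with $B\supset\{Y=k\}$. By the second assertion, $B\supset\{Y=l\}$ almost surely. So $r_1<\dots<r_l<\infty$ at time $T$ on $\{Y=l\}$, and the depth is at least $l$.
\end{proof}

\subsection{Revocable decisions}

A controller who can undo her actions is affected only by the last stage reached before the shock. We make this precise for a nonlinear version of the introductory problem in \cite{BB20}, Section 2.

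Let $\mathsf A$ be a finite set of positions and $f\in C_b(\mathbb R)$. Let $\psi:E\times E\times\mathsf A\to\mathbb R$ be continuous, with $\psi(x,x',a)=0$ whenever $d(x,x')\le c$, for some $c>0$. For an $\mathsf A$-valued process $H$ put
\[
F(X,H):=\EE f\Big(\sum_t\psi(X_{t-},X_t,H_t)\Big).
\]
In a model $M^n$, let $\mathcal H^n_N$ be the set of predictable step controls $H_t=h((\one_{\{\tau_j<t\}})_{j\le N})$, with stopping times $\tau_j$ and $h:\{0,1\}^N\to\mathsf A$.

\begin{Cor}\label{revocable}
Let $\xi^n=X^n$ converge in law to $\xi=X$, and let $\V(\cdot\,;M^n)\to\V(\cdot\,;M,\cS)$ for a warning system $\cS$. With the Meyer-$\sigma$-field $\Lambda:=\sigma(\from S:S\in\cS)$,
\[
\lim_{N\to\infty}\lim_{n\to\infty}\sup_{H\in\mathcal H^n_N}F(X^n,H)=\sup_{H\ \Lambda\text{-measurable}}F(X,H).
\]
\end{Cor}

\begin{proof}
The points $(x,(t_j,y_j)_{j\le N})$ with $y_j\in\{x(t_j-),x(t_j)\}$ form a closed set. On it, put $I_j:=[t_j,\infty)$ if $y_j=x(t_j-)$ and $I_j:=(t_j,\infty)$ otherwise. Along a convergent sequence in this set, each jump time $s$ of the limit path is matched by jump times $s_n$. Eventually $s_n\in I^n_j$ if and only if $s\in I_j$, because for $s=t_j$ the value $y_j^n$ determines the side of the jump. Hence
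\[
f\Big(\sum_s\psi\big(x(s-),x(s),h((\one_{I_j}(s))_{j\le N})\big)\Big)
\]
is continuous on this set and extends to a reward.

There are finitely many $h$. So the inner limit is the supremum of $F(X,H)$ over the controls $H=h((\one_{\from{S_j}})_{j\le N})$ with $S_j\in\cS$. As $N$ varies, these controls are dense in measure among the $\Lambda$-measurable ones, for every finite measure on $\Lambda$. Take the measure which, for each $\omega$, is uniform on the finitely many jumps of size greater than $c$. The assertion follows.
\end{proof}

\end{document}
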